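# Undetected Stagnation of the Nelder-Mead Algorithm on Strictly Convex Functions with a Nearly Standard Contraction Coefficient

Claude

*Autonomous unpublished manuscript*

Kelley's test for stagnation in the Nelder-Mead algorithm compares the decrease in the average function value with the squared norm of the simplex gradient. We show that this test can be passed at every iteration while the simplices collapse onto a noncritical point of a smooth, strictly convex function. The main example is a $C^3$ function of 23 variables. All coefficients of the algorithm are standard except that of the outside contraction, which is $0.50185\ldots$ instead of $1/2$. A simpler $C^2$ example in three variables uses the coefficient $3\sqrt2-4$. The case in which the coefficient is exactly $1/2$ is not settled.

## 1. Introduction

The Nelder-Mead algorithm [9] can converge to a noncritical point of a smooth, strictly convex function [8]. Kelley [5] and Bortz and Kelley [1] proposed a sufficient decrease condition as an indicator of this failure. Their convergence theorems also assume control of the simplex condition number. For multidirectional search, in contrast, it is enough in the absence of noise that the simplices shrink [1, Theorem 4].

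We ask whether the condition number really has to be watched. Can a shrinking Nelder-Mead simplex stagnate on a convex function without the sufficient decrease test noticing?

We use the notation of [1]. A simplex $S\subset R^N$ with vertices $x_1,\dots,x_{N+1}$ is nonsingular if $V=(x_2-x_1,\dots,x_{N+1}-x_1)$ is. We write $\kappa(V)$ for the condition number and $\sigma_+(S)=\max_j\|x_j-x_1\|$. The **simplex gradient** $D(f:S)$ is the gradient of the affine function that agrees with $f$ at the vertices.

The algorithm has coefficients $-1<\delta_{ic}<0<\delta_{oc}<\delta_r<\delta_e$, with standard values $-1/2,\ 1/2,\ 1,\ 2$. Other values are also used [3]. We run it without a termination criterion.

**Algorithm 1** *(one Nelder-Mead iteration)*

1. *Order the vertices so that $f(x_1)\le\dots\le f(x_{N+1})$. Let $\bar x$ be the mean of $x_1,\dots,x_N$, let $x(\delta)=(1+\delta)\bar x-\delta x_{N+1}$, and let $f_r=f(x(\delta_r))$.*
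2. *Replace $x_{N+1}$ by the point accepted below.*
   - *If $f(x_1)\le f_r<f(x_N)$, accept $x(\delta_r)$.*
   - *If $f_r<f(x_1)$, accept $x(\delta_e)$ if its value is less than $f_r$, and $x(\delta_r)$ otherwise.*
   - *If $f(x_N)\le f_r<f(x_{N+1})$, accept $x(\delta_{oc})$ if its value is at most $f_r$.*
   - *If $f_r\ge f(x_{N+1})$, accept $x(\delta_{ic})$ if its value is less than $f(x_{N+1})$.*
3. *If no point is accepted, shrink the simplex.*

No shrink step occurs in this paper. Let $\underline f^k$ be the average of $f$ over the vertices of the $k$th simplex $S^k$. The sufficient decrease test is

$$\underline f^{k+1}-\underline f^k<-\alpha\|D(f:S^k)\|^2. \tag{1}$$

**Theorem 1** ([5], [1]) *Let $f$ be bounded below, and let $\nabla f$ be Lipschitz continuous near the nonsingular simplices $S^k$, with a uniform constant. Suppose that* (1) *holds for some $\alpha>0$ and all large $k$, and that $\sigma_+(S^k)\kappa(V^k)\to0$. Then every accumulation point of the simplices is critical.*

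The results of Lagarias, Reeds, Wright and Wright [7] and of Lagarias, Poonen and Wright [6] need no hypothesis on conditioning. They give convergence to the minimizer in one dimension and, for a variant without expansions and a positive definite Hessian, in two. Galántai [2] studies convergence of the simplices through matrix products. Tseng [10] obtains stationarity by changing the algorithm so that it controls the shape of the simplex. McKinnon's examples [8] are caught by (1), as the computations in [5] illustrate. We know of no published convex example that escapes it.

**Definition 1** *A Nelder-Mead iteration* **stagnates undetected** *if the simplices are nonsingular, all their vertices converge to one point $x^*$ with $\nabla f(x^*)\ne0$, the averages $\underline f^k$ decrease strictly, and*

$$\lim_{k\to\infty}\frac{\|D(f:S^k)\|^2}{\underline f^k-\underline f^{k+1}}=0. \tag{2}$$

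Such an iteration satisfies (1) for every $\alpha>0$ and all large $k$. If $\alpha$ is prescribed, we can start from a later simplex and pass the test at every iteration. A restart triggered by failure of (1), such as that of [5], then never occurs. The simplex gradients tend to zero, so they too report convergence.

**Theorem 2** *Let $\delta_r=1$, $\delta_e=2$ and $\delta_{ic}=-1/2$. In each of the following cases there are a strictly convex function $f$ on $R^N$ with bounded level sets and an initial simplex for which the Nelder-Mead iteration stagnates undetected.*

*(a) $N=3$, $\delta_{oc}=3\sqrt2-4$, and $f\in C^2$.*

*(b) $N=23$, $\delta_{oc}=0.50185\ldots$ is the algebraic number defined in* (5)*, and $f\in C^3$.*

Theorem 1 holds for all admissible coefficients. Theorem 2 shows that its hypothesis $\sigma_+\kappa\to0$ cannot be weakened to $\sigma_+\to0$, even for strictly convex functions without noise. Part (b) also shows that a convergence theorem under the weaker hypothesis for the standard coefficients in all dimensions, if there is one, cannot survive a change of 0.4% in $\delta_{oc}$.

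The constructions use the exact values of $\delta_{oc}$ and special initial simplices, and the Hessian of $f$ is singular at the limit point. They do not decide the case $\delta_{oc}=1/2$.

The idea of prescribing a self-similar sequence of simplices and then fitting a function to it is McKinnon's [8]. Characteristic polynomials of Nelder-Mead recurrences are also used in [4] and [2]. The new ingredient is a cycle of two steps in which the simplex gradient never learns the derivative in the direction of collapse.

## 2. Stagnation Results

### 2.1. Self-Similar Iterations

We first describe the mechanism. Let $\lambda$ be the barycentric coordinate of the worst vertex. Let $e$ be the value of $f$ at $x(\delta)$ minus the value of the current interpolant there. Accepting $x(\delta)$ changes the simplex gradient by $-(e/\delta)\nabla\lambda$.

Our examples alternate between an outside contraction and a reflection. At the contraction, $e$ vanishes to leading order. At the reflection, $\nabla\lambda$ is orthogonal to the direction in which the simplex is collapsing. Neither step corrects the simplex gradient in that direction.

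The following lemma reduces the construction to two iterations. Write $x=(u,y)\in R^{N-1}\times R$.

**Lemma 1** *Let $0<\rho<1$ and $L(u,y)=(Ku,\rho y)$, where every eigenvalue $z$ of $K$ satisfies $\sqrt\rho<|z|<1$. Let $q\ge0$ be convex and continuously differentiable, with $q(Ku)=\rho q(u)$, and let*

$$h(u,y)=q(u)-\gamma y,\qquad \gamma>0.$$

*Assume that*

1. *two iterations applied to $h$ take a nonsingular simplex $S^0$ to $S^1$ and then to $LS^0$, with no ties in any comparison;*
2. *the last components of $D(h:S^0)$ and $D(h:S^1)$ are zero.*

*Then, for every sufficiently large integer $m$, the function*

$$f(u,y)=q(u)-\gamma y+y^2+\|u\|^{2m} \tag{3}$$

*is strictly convex and has bounded level sets. For all large $k_0$, the iteration for $f$ that starts from $L^{k_0}S^0$ stagnates undetected.*

*Proof.* The function $g=y^2+\|u\|^{2m}$ is strictly convex and $h$ is convex, so $f$ is strictly convex. Its level sets are bounded because $q\ge0$. Since $q(0)=0$ is the minimum of $q$, we have $\nabla f(0)=(0,-\gamma)\neq0$.

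Choose $m$ so large that $\|K^k\|^{2m}=O(\rho^{2k})$. Since $h\circ L=\rho h$, for each fixed $x$ we have

$$\rho^{-k}f(L^kx)=h(x)+O(\rho^k).$$

The two iterations involve finitely many comparisons, all strict. For large $k$, therefore, the algorithm applied to $f$ takes $L^kS^0$ to $L^kS^1$ and then to $L^{k+1}S^0$. Each of these steps reduces the average value by at least $c\rho^k$, for some $c>0$. All vertices converge to $0$.

For $j=0,1$ and either of the functions $F=h,g$, the definition of the simplex gradient gives

$$D(F:L^kS^j)=(L^{-k})^TD(F\circ L^k:S^j).$$

Choose $R>\sqrt\rho$ smaller than the moduli of all eigenvalues of $K$. Assumption 2 gives

$$\|D(h:L^kS^j)\|=O(\rho^k\|K^{-k}\|)=O(\rho^kR^{-k}).$$

Since $\|L^{-k}\|=O(\rho^{-k})$, we also have $\|D(g:L^kS^j)\|=O(\rho^k)$. The quotient in (2), evaluated at $L^kS^j$, is therefore $O((\rho/R^2)^k)$. $\square$

The examples below are defined exactly. Decimals are rounded values of the displayed formulas and are used only to verify strict inequalities.

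### 2.2. Three Variables

*Proof of Theorem 2(a).* Let $\rho=\sqrt2-1$, so that $\rho^2=1-2\rho$ and $\delta_{oc}=3\rho-1$. Let $z_1\approx0.73731$ and $z_2\approx-0.79450$ be the roots of

$$z^2+\tfrac13\rho^2z-(1-\rho)=0.$$

Both moduli lie between $\sqrt\rho\approx0.644$ and $1$. Put $L=\operatorname{diag}(z_1,z_2,\rho)$ and

$$P_k=L^k(1,1,1),\qquad M_k=L^k(1-\rho+\rho z_1,\ 1-\rho+\rho z_2,\ \mu),\qquad \mu=\frac{8-17\rho}{3-2\rho}\approx0.44133.$$

Substitution in each coordinate gives

$$M_1=\rho(M_0+P_1+P_2)-\delta_{oc}P_0,\qquad P_3=\tfrac23(M_1+P_1+P_2)-M_0. \tag{4}$$

Thus an outside contraction of $P_0$ takes $S^0=\{P_0,M_0,P_1,P_2\}$ to $S^1=\{M_0,P_1,M_1,P_2\}$. A reflection of $M_0$ then gives $LS^0$.

With $\chi=1-\rho+\rho^2\approx0.75736$, let

$$n=(1-\rho)P_0+\rho P_1-M_0=(0,0,\chi-\mu)\ne0.$$

The projections of $P_0,P_1,P_2$ on the first two coordinates are affinely independent, because $1,z_1,z_2$ are distinct. Hence $S^0$ is nonsingular.

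Let $p_i=\log\rho/\log|z_i|$, so that $p_1\approx2.8921$ and $p_2\approx3.8313$, and put

$$q(u)=9|u_1|^{p_1}+2|u_2|^{p_2}.$$

This is a nonnegative convex $C^2$ function with $q(Ku)=\rho q(u)$. Define $\gamma\approx5.9177$ by the linear equation $h(M_0)=\chi h(P_0)$. Then

$$n^TD(h:S^0)=(1-\rho)h(P_0)+\rho h(P_1)-h(M_0)=0.$$

The vector $Ln$ is the same combination of $P_1,P_2,M_1$, which are vertices of $S^1$. Hence $(Ln)^TD(h:S^1)=0$ as well. This is assumption 2 of Lemma 1.

The reflection point of $S^0$ is $X=\frac23(M_0+P_1+P_2)-P_0$, and the expansion point of $S^1$ is $Y=\frac32P_3-\frac12M_0$. The values of $h$ are

| $P_0$ | $X$ | $M_0$ | $P_1$ | $Y$ | $M_1$ | $P_2$ | $P_3$ |
|---|---|---|---|---|---|---|---|
| 5.08 | 4.31 | 3.85 | 2.11 | 1.95 | 1.59 | 0.87 | 0.36 |

In the first iteration $h(X)$ lies between the two worst values, so $M_1$ is tried and accepted. In the second, $P_3$ improves on the best vertex, $Y$ is rejected, and $P_3$ is accepted. Assumption 1 holds, and Lemma 1 completes the proof. $\square$

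### 2.3. A Nearly Standard Coefficient

We keep the alternation of the two steps, lengthen the lists of vertices $P_k$ and $M_k$, and add a best vertex that never moves.

The function $\Lambda^{11}-\Lambda^{-12}-24(\Lambda-1)$ is increasing on $[1.0762292,1.0762293]$ and changes sign there. Let $\Lambda$ be its zero in that interval, and put $\rho=1/\Lambda\approx0.929170$. Define

$$A=\sum_{j=1}^{10}\Lambda^j\approx15.31444,\qquad B=\sum_{j=1}^{12}\Lambda^{-j}\approx7.68556,\qquad \delta_{oc}=\frac BA\approx0.50185. \tag{5}$$

The equation for $\Lambda$ says that $A+B=23$. We write $H=23/2$.

Let $P_0,\dots,P_{12},M_0,\dots,M_9$ be a basis of $R^{23}$, and let $S^0$ have these points and the origin as vertices. Define $M_{10}$ and $P_{13}$ by

$$AM_{10}+BP_0=\sum_{j=1}^{12}P_j+\sum_{j=0}^{9}M_j, \tag{6}$$

$$H(P_{13}+M_0)=\sum_{j=1}^{12}P_j+\sum_{j=1}^{10}M_j. \tag{7}$$

Equation (6) says that $M_{10}$ is the outside contraction of $P_0$ in $S^0$. Call the resulting simplex $S^1$. Equation (7) says that $P_{13}$ is the reflection of $M_0$ in $S^1$.

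Define a linear map $L$ on the basis by $LP_j=P_{j+1}$ and $LM_j=M_{j+1}$. The two steps produce $LS^0$. They preserve nonsingularity, so $L$ is invertible.

The next lemma identifies the direction of collapse and explains the choice (5).

**Lemma 2** *The vector*

$$n=\sum_{j=0}^{11}(1-\Lambda^{j-12})P_j-\sum_{j=0}^{9}(\Lambda^{j+1}-1)M_j$$

*satisfies $Ln=\rho n$. Let*

$$\chi=\frac{\sum_{j=0}^{11}(1-\Lambda^{j-12})\rho^j}{\sum_{j=0}^9(\Lambda^{j+1}-1)\rho^j}=\frac{\Lambda B-12\rho^{12}}{10\Lambda-A\rho^{10}}\approx0.9665.$$

*If $h\circ L=\rho h$ and $h(M_0)=\chi h(P_0)$, then $n^TD(h:S^0)=n^TD(h:S^1)=0$.*

*Proof.* Collecting coefficients and using (6),

$$\Lambda Ln-n=(\Lambda-1)\Big(\sum_{j=1}^{12}P_j+\sum_{j=0}^9M_j-BP_0-AM_{10}\Big)=0.$$

The origin is a vertex of both simplices and $h(0)=0$, so both interpolants are linear. Since $h(P_j)=\rho^jh(P_0)$ and $h(M_j)=\chi\rho^jh(P_0)$, the interpolant on $S^0$ vanishes at $n$. The vector $Ln$ is a combination of $P_1,\dots,P_{12},M_1,\dots,M_{10}$, all of which are vertices of $S^1$. The same computation shows that the interpolant on $S^1$ vanishes at $Ln=\rho n$. $\square$

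**Lemma 3** *Every eigenvalue of $L$ is a zero of*

$$Q(z)=HAz^{24}-(H+1)(A+1)z^{23}+24z^{13}+24z^{11}-(H+1)(B+1)z+HB,$$

*and every zero other than $1$ is an eigenvalue. Every eigenvalue other than $\rho$ satisfies $0.964<|z|<1$.*

*Proof.* Let $\varphi\neq0$ be a complex-valued linear functional with $\varphi\circ L=z\varphi$. Then $\varphi(P_j)=z^j\nu$ and $\varphi(M_j)=z^j\mu$ for some $(\nu,\mu)\ne0$.

By (6), the sum of $\varphi$ over the vertices of $S^0$ is $s=Az^{10}\mu+(B+1)\nu$. The sum over $S^1$ is $s-\nu+z^{10}\mu$, and by (7) it equals $Hz^{13}\nu+(H+1)\mu$. Adding $z^{13}\nu-\mu$ gives the sum over $LS^0$, which is $zs$. Hence

$$\begin{aligned}(Hz^{13}-B)\,\nu&=\big((A+1)z^{10}-H-1\big)\,\mu,\\ \big((H+1)z^{13}-(B+1)z\big)\,\nu&=(Az^{11}-H)\,\mu.\end{aligned} \tag{8}$$

This system has a nonzero solution exactly when $Q(z)=0$.

Conversely, let $(\nu,\mu)\neq 0$ solve (8) with $z\ne1$. Define $\varphi$ on the basis by $\varphi(P_j)=z^j\nu$ and $\varphi(M_j)=z^j\mu$, and put $s=Az^{10}\mu+(B+1)\nu$. Then (8) gives

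$$(z-1)s=(z^{13}-1)\nu+(z^{10}-1)\mu,$$

so $s$ is the sum of $\varphi$ over $S^0$. Now (6), (7) and (8) give $\varphi(M_{10})=z^{10}\mu$ and $\varphi(P_{13})=z^{13}\nu$. Thus $\varphi\circ L=z\varphi$.

*The upper bound.* The sum of squared deviations of the 24 vertex values of $\varphi$ from their mean is

$$\sum_{i=1}^{23}|\varphi(x_i)-\varphi(\bar x)|^2+\tfrac{23}{24}|\varphi(x_{24})-\varphi(\bar x)|^2,$$

where $x_{24}$ is the vertex to be replaced. This quantity is positive. A reflection preserves it, a contraction does not increase it, and the two steps together multiply it by $|z|^2$. Hence $|z|\le1$.

If $|z|=1$, then $\varphi(P_0)=\varphi(\bar x)=\varphi(M_{10})$ at the contraction, so $|\mu|=|\nu|>0$. But $\varphi(\bar x)$ is then the mean of $0$ and 22 numbers of modulus $|\nu|$, and cannot equal $\nu$.

*The lower bound.* Let $R=0.964$. We show that $Q$ has exactly one zero in $|z|\le R$, which must be $\rho$. Put $w=e^{it}$ and $U(t)=(Rw)^{-12}Q(Rw)$. Then

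$$\begin{aligned}\operatorname{Im}U&=\operatorname{Im}\big[w^{11}(b_--a_-w)\big]-c_-\sin t,\\ \operatorname{Re}U&=-\operatorname{Re}\big[w^{11}(b_+-a_+w)\big]+c_+\cos t,\end{aligned}$$

with the following constants.

| Constant | Sign $-$ | Sign $+$ |
|---|---|---|
| $a_\pm=H(BR^{-12}\pm AR^{12})$ | 23.801 | 250.659 |
| $b_\pm=(H+1)\big((B+1)R^{-11}\pm(A+1)R^{11}\big)$ | 26.255 | 298.750 |
| $c_\pm=24(R^{-1}\pm R)$ | 1.760 | 48.032 |

Let $\Theta(t)=11t+\arg(b_--a_-w)$, with the principal argument. For $0\le t\le\pi$,

$$\frac{11b_--12a_-}{b_--a_-}\,t\le\Theta(t)\le11t,\qquad 11b_--12a_->3.1. \tag{9}$$

The lower estimate follows from $\Theta'\ge 11-a_-/(b_--a_-)$.

The curve $-e^{-i\Theta}$ has winding number $-11$. We claim that $U$ is never a nonnegative multiple of $e^{-i\Theta}$. The straight-line homotopy between the two curves then avoids the origin, so $U$ also has winding number $-11$. The argument principle gives $12-11=1$ zero of $Q$, as required.

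By symmetry it suffices to consider $0\le t\le\pi$. If the claim fails at $t$, then

$$\operatorname{Im}U\,\sin\Theta\le0,\qquad \operatorname{Re}U\,\cos\Theta\ge0. \tag{10}$$

Since $U(0)=a_+-b_++c_+<-0.05$, we have $t>0$. The first inequality in (10) gives

$$|b_--a_-w|\,|\sin\Theta|\le c_-\sin t. \tag{11}$$

Since $|b_--a_-w|\ge b_-\sin t$, the angle $\Theta$ lies within $0.07$ of $j\pi$ for some integer $j\ge0$. If $j=0$, then by (9) the left side of (11) is at least $0.99(b_--a_-)\Theta>3t$, which is impossible.

Hence $j\ge1$, and (9) gives $t>0.279$. Since $|b_+-a_+w|$ increases with $t$, it exceeds $b_+\sin0.279>82$. The Möbius map

$$w\mapsto\frac{1-(a_+/b_+)w}{1-(a_-/b_-)w}$$

takes the unit circle to a circle with a real diameter contained in $[0.964,1.724]$. Its argument is therefore less than $0.29$ in absolute value, and the argument of $w^{11}(b_+-a_+w)$ lies within $0.36$ of $j\pi$. Thus

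$$(-1)^j\operatorname{Re}U\le-82\cos0.36+c_+<0.$$

This contradicts the second inequality in (10). $\square$

We now choose coordinates. Let $y$ be a linear functional with $y\circ L=\rho y$. By the first equation in (8) it is unique up to scale, and we may take

$$y(P_0)=1,\qquad y(M_0)\approx0.6975.$$

Since $y(M_0)\ne\chi$, we have $y(n)\ne0$. Thus $R^{23}$ is the direct sum of the invariant subspaces $\ker y$ and $\operatorname{span}n$. The eigenspace of $\rho$ is one-dimensional, so $\rho$ is not an eigenvalue of the restriction $K$ of $L$ to $\ker y$. Since $0.964^2>\rho$, Lemma 3 gives the spectral hypothesis of Lemma 1.

We need one more eigenvalue. Let $W(\zeta)=e^{-12\zeta}Q(e^\zeta)$ and $\zeta_0=-0.021333+0.032454\,i$. Evaluation gives $|W(\zeta_0)|<10^{-5}$ and $|W'(\zeta_0)|>5$. A termwise estimate gives $|W''|<10^5$ on the disc $|\zeta-\zeta_0|\le3\cdot10^{-6}$. By Rouché's theorem $W$ has a zero $\zeta$ in that disc.

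Let $\varphi$ be the functional for the eigenvalue $e^\zeta$, normalized by $\varphi(P_0)=1$. It vanishes on $n$, and its real and imaginary parts are linearly independent. We may therefore choose linear coordinates $(u,y)$ in which

$$\varphi=u_1+iu_2,\qquad L(u,y)=(Ku,\rho y),\qquad n=(0,y(n)).$$

Norms and gradients are taken in these coordinates.

The reflection of $P_0$ in $S^0$ is $X=(2AM_{10}+(B-A)P_0)/23$. From (8) we obtain

| | $P_0$ | $M_0$ | $X$ |
|---|---|---|---|
| $y$ | 1 | 0.6975 | 0.1139 |
| $\varphi$ | 1 | $0.849-0.065\,i$ | $0.556+0.225\,i$ |

Write $\varphi=re^{i\theta}$, and define

$$q_\epsilon(u)=r^p\big(1+\epsilon\cos(\theta+\omega\log r+2.4)\big), \tag{12}$$

with the value $0$ when $r=0$. Here

$$p=\frac{\log\rho}{\operatorname{Re}\zeta}\approx3.444,\qquad \omega=-\frac{\operatorname{Im}\zeta}{\operatorname{Re}\zeta}\approx1.521.$$

These choices give $q_\epsilon(Ku)=\rho q_\epsilon(u)$.

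**Lemma 4** *For $0\le\epsilon\le2/3$ the function $q_\epsilon$ is nonnegative, convex, and $C^3$.*

*Proof.* Nonnegativity is clear. Derivatives of order $j$ are $O(r^{p-j})$ and $p>3$, so $q_\epsilon\in C^3$.

Let $c$ and $s$ be $\epsilon$ times the cosine and sine of the angle in (12). For $r>0$, the Hessian with respect to $(u_1,u_2)$, in the orthonormal polar frame, is $r^{p-2}$ times

$$\begin{pmatrix}p(p-1)(1+c)-(2p-1)\omega s-\omega^2c&-(p-1)s-\omega c\\-(p-1)s-\omega c&p+(p-1)c-\omega s\end{pmatrix}.$$

For $c^2+s^2\le4/9$ the lower right entry exceeds $1$. The determinant is

$$28.98+41.57c-43.64s+12.59c^2-38.60cs+7.65s^2,$$

with an error of less than $0.05$ in each coefficient. Subtract the nonnegative quantity $20(4/9-c^2-s^2)$ from the displayed polynomial. The result is a strictly convex quadratic. Its minimum, attained near $(c,s)=(-0.29,0.59)$, exceeds $1.2$, while the coefficient errors contribute less than $0.3$ on the disc. The determinant is therefore positive, and convexity follows. $\square$

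*Proof of Theorem 2(b).* It remains to choose $\epsilon$ and $\gamma$. Put

$$\xi=q_\epsilon(M_0)-y(M_0)q_\epsilon(P_0),\qquad \eta=q_\epsilon(X)-y(X)q_\epsilon(P_0).$$

Both are affine functions of $\epsilon$. The following values are accurate to within $0.002$.

| $\epsilon$ | $q_\epsilon(P_0)$ | $q_\epsilon(M_0)$ | $q_\epsilon(X)$ | $\xi$ | $\eta$ |
|---|---|---|---|---|---|
| $0$ | 1.000 | 0.575 | 0.172 | $-0.123$ | 0.058 |
| $2/3$ | 0.508 | 0.388 | 0.124 | 0.034 | 0.066 |

Thus $0<\eta<0.07$ and $q_\epsilon(P_0)>0.5$ on $[0,2/3]$, and $\xi-0.31\eta$ changes sign there. Let $\epsilon\approx0.61$ be its zero, and set

$$h_0=\frac{\xi}{\chi-y(M_0)},\qquad \gamma=q_\epsilon(P_0)-h_0,\qquad h=q_\epsilon-\gamma y.$$

Then $0<h_0<0.1$, so $\gamma>0$. By construction,

$$h(P_0)=h_0,\qquad h(M_0)=\xi+y(M_0)h_0=\chi h_0.$$

Lemma 2 now gives assumption 2 of Lemma 1. Moreover,

$$\frac{h(X)}{h_0}=y(X)+\frac{\chi-y(M_0)}{0.31}\approx0.982,$$

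which lies strictly between $\chi$ and $1$.

We have $h(0)=0$, $h(P_j)=\rho^jh_0$ and $h(M_j)=\chi\rho^jh_0$, with $\rho<\chi<1$. These values are distinct, and the origin is always the best vertex.

In $S^0$ the worst vertex is $P_0$ and the second worst is $M_0$. Since $h(M_0)<h(X)<h(P_0)$, the algorithm tries the outside contraction $M_{10}$. It accepts that point because $h(M_{10})<h(X)$.

In $S^1$ the worst vertex is $M_0$ and the second worst is $P_1$. The reflection point is $P_{13}$, which is accepted because $0<h(P_{13})<h(P_1)$. This is assumption 1.

Lemmas 1 and 4 now show that (3), with $q=q_\epsilon$, is a strictly convex $C^3$ function with bounded level sets on which the iteration stagnates undetected. The simplices converge to the origin, while the minimizer is $(0,\gamma/2)$. $\square$
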